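# Adversarial Networks and Autoencoders without Invertibility: Exact Duality and Sharp Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Husain, Nock and Williamson showed that the $f$-GAN objective with Lipschitz discriminators is at most the Wasserstein Autoencoder (WAE) objective with an $f$-divergence penalty, and that the two agree when the generator is invertible. We prove that they agree for every measurable generator. The identity extends to costs that are not metrics and, for atomless data and continuous costs, to deterministic encoders. We then determine where it stops. For random decoders we give an exact dual, and for Gaussian decoders we compute the worst-case gap for every $f$. With noise $\mathcal N(0,\sigma^2I_d)$ and penalty $\lambda\cdot\mathrm{KL}$, this gap is exactly $\sigma^2/(2\lambda)$ in every dimension if reconstruction is measured in Wasserstein distance, whereas for the usual WAE it grows like $\sigma\sqrt{2d}$. Finally, we prove two converses on compact connected spaces. For the standard smooth divergences, an $f$-GAN is a WAE, for any cost and regularizer, only if its discriminators are dense in a Lipschitz ball. A WAE with a convex regularizer has an adversarial form only if the regularizer is a function of the law of the density ratio.

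## 1 Introduction

A latent variable model draws a code from a prior $P_Z$ and passes it through a generator $G:\mathcal Z\to\mathcal X$. It is fitted by bringing the law $P_G$ of the output close to a data distribution $P_X$, and two ways of measuring closeness are common. Adversarial methods (Goodfellow et al., 2014; Nowozin et al., 2016) maximize over a class of *discriminators*,

$$\sup_{h\in\mathcal D}\big\{\mathbb E_{P_X}[h]-\mathbb E_{P_G}[f^*(h)]\big\}.$$

Wasserstein Autoencoders (Tolstikhin et al., 2018) minimize a reconstruction cost plus a latent penalty over *encoders*,

$$\inf_E\big\{\mathbb E_{x\sim P_X}\mathbb E_{z\sim E(x)}[c(x,G(z))]+\Omega(E\#P_X)\big\}.$$

Husain, Nock and Williamson (2019) connected the two. Their main theorem takes $c$ to be a metric, $\mathcal D$ the 1-Lipschitz functions and $\Omega$ an $f$-divergence to the prior. It states that the first objective is at most the second, with equality when $G$ is invertible. They also ask what happens when the cost is not a metric.

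Invertibility is a strong requirement. It fails for a ReLU network that is constant on some region, and for a continuous generator with more latent coordinates than outputs. It has no meaning for a decoder that adds noise. In these cases the inequality leaves open how far apart the two objectives can be.

We show that for every measurable generator

$$f\text{-GAN}=\text{WAE}.$$

The real source of a gap is randomness in the decoder, and we measure its effect exactly. We also show that the choices of discriminator class and regularizer are forced, in a precise sense. Our contributions are the following.

▷ (Theorem 6) The $f$-GAN and WAE objectives are equal for every measurable generator. The identity has a version for every lower semicontinuous cost, and deterministic encoders suffice for atomless data and continuous costs.

▷ (Theorems 7, 8 and 9) For random decoders we give the dual problem and a formula for the gap. For the standard smooth divergences, equality for all data holds only for deterministic decoders. For Gaussian decoders we find the exact worst-case gap, for every $f$, noise level and dimension.

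▷ (Theorems 10 and 11) We characterize the discriminator classes whose $f$-GAN is an autoencoder, with a stability estimate, and the convex regularizers whose autoencoder is adversarial.

## 2 Preliminaries

### 2.1 Notation

The spaces $\mathcal X$ and $\mathcal Z$ are Polish, all maps are Borel, and $\mathscr P(\mathcal X)$ is the set of distributions on $\mathcal X$. A *decoder* is a Markov kernel $z\mapsto K_z\in\mathscr P(\mathcal X)$. It acts on distributions by $K\#Q=\int K_z\,dQ(z)$ and on functions by $Kv(z)=\int v\,dK_z$. We put $P_K=K\#P_Z$. A *generator* $G:\mathcal Z\to\mathcal X$ is identified with the decoder $K_z=\delta_{G(z)}$. An *encoder* $E$ is a Markov kernel from $\mathcal X$ to $\mathcal Z$. We write $\mathcal R(\mu)$ for the set of bounded probability densities with respect to $\mu$.

A *cost* is a lower semicontinuous (lsc) function $c:\mathcal X\times\mathcal X\to[0,\infty)$. It is a *quasi-metric* if it vanishes on the diagonal and satisfies the triangle inequality. In that case

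$$\mathcal H_c=\{h:\mathcal X\to\mathbb R\ :\ h(x)-h(y)\le c(x,y)\text{ for all }x,y\}.$$

For a metric, this is the set of 1-Lipschitz functions.

We fix $a:\mathcal X\to[0,\infty)$ with $c(x,y)\le a(x)+a(y)$, and let $\mathscr P_a$ be the set of distributions that integrate $a$. **Throughout, $P_X$ and $P_K$ belong to $\mathscr P_a$.** For a metric one takes $a=c(\cdot,x_0)$, and the assumption says that the functions in $\mathcal H_c$ are integrable.

### 2.2 Background

Let $f:\mathbb R\to(-\infty,\infty]$ be convex and lsc with $f(1)=0$. We take $f=\infty$ on $(-\infty,0)$ and $f$ finite near $1$. The end of Section A.1 shows that the $f$-GAN and WAE identity does not depend on these last two conventions. For $\lambda>0$ we write

$$\varphi(s)=(\lambda f)^*(s)=\sup_t\{st-\lambda f(t)\}.$$

This function is convex, lsc and nondecreasing, and $\varphi(s)\ge s$.

We call $f$ *regular* if it is finite, differentiable and strictly convex on $(0,\infty)$ with $f'(0+)=-\infty$. The KL, reverse KL, squared Hellinger and Jensen–Shannon divergences are regular.

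**Definition 1 ($f$-divergence).** If $Q\ll P$, then $D_f(Q,P)=\mathbb E_P[f(dQ/dP)]$. Otherwise $D_f(Q,P)=\infty$.

We use the optimized certainty equivalent of Ben-Tal and Teboulle (2007),

$$\Lambda_\mu(w)=\inf_{b\in\mathbb R}\{b+\mathbb E_\mu[\varphi(w-b)]\},\qquad w\in L^1(\mu).\tag{1}$$

It depends only on the law of $w$, so we drop the subscript when the argument is a random variable.

**Definition 2 (Transport cost).** $W_c(P,Q)$ is the infimum of $\int c\,d\pi$ over couplings $\pi$ of $P$ and $Q$.

**Lemma 3 (Kantorovich duality; Villani, 2009, Theorem 5.10).** *$W_c(P,Q)$ is the supremum of $\mathbb E_P[u]-\mathbb E_Q[v]$ over bounded continuous $u,v$ with $u(x)\le v(y)+c(x,y)$ for all $x,y$.*

### 2.3 Generative Models

A *regularizer* is any function $\Omega:\mathscr P(\mathcal Z)\to[0,\infty]$ with $\Omega(P_Z)=0$. We abbreviate the regularizer $\lambda D_f(\cdot,P_Z)$ to $\lambda D_f$.

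**Definition 4 (WAE and $f$-WAE).** The objectives of Tolstikhin et al. (2018) and of Husain et al. (2019) are, respectively,

$$\operatorname{WAE}_{c,\Omega}(P_X,K)=\inf_E\big\{\mathbb E_{x\sim P_X}\mathbb E_{z\sim E(x)}\mathbb E_{y\sim K_z}[c(x,y)]+\Omega(E\#P_X)\big\},$$

$$\overline W_{c,\lambda f}(P_X,K)=\inf_E\big\{W_c(P_X,K\#(E\#P_X))+\lambda D_f(E\#P_X,P_Z)\big\}.$$

**Definition 5 ($f$-GAN).** For a class $\mathcal D$ of discriminators,

$$\operatorname{GAN}_{\lambda f}(P_X,K;\mathcal D)=\sup_{h\in\mathcal D}\{\mathbb E_{P_X}[h]-\mathbb E_{P_K}[\varphi(h)]\}.$$

For a general cost, real and generated points receive separate scores. Let $\mathcal A_c$ be the set of pairs $u:\mathcal X\to[-\infty,\infty)$ and $v:\mathcal X\to(-\infty,\infty]$ such that $u\in L^1(P_X)$, $v\in L^1(P_K)$ and $u(x)\le v(y)+c(x,y)$ for all $x,y$. We put

$$\operatorname{GAN}_{\lambda f}(P_X,K;\mathcal A_c)=\sup_{(u,v)\in\mathcal A_c}\{\mathbb E_{P_X}[u]-\mathbb E_{P_K}[\varphi(v)]\}.$$

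## 3 Related Work

We discuss autoencoders first, then adversarial objectives, and then the work closest to our arguments.

Bousquet et al. (2017) and Tolstikhin et al. (2018) wrote $W_c(P_X,P_G)$ as a minimum over encoders under the hard constraint $E\#P_X=P_Z$. For random decoders they obtained an upper bound. Patrini et al. (2018) stated that deterministic encoders suffice in the constrained problem. Lee et al. (2024) pointed out a gap in that proof and established the statement for injective generators. Our argument needs no injectivity. It uses the partition idea familiar from the equality of the Monge and Kantorovich values (Pratelli, 2007).

On the adversarial side, Liu and Chaudhuri (2018) and Farnia and Tse (2018) expressed restricted $f$-GANs as infimal convolutions in the data space. Birrell et al. (2022) and Terjék (2021) developed this theory, and the former made systematic use of $\Lambda$. Husain, De Bortoli and Nock (2026) apply the duality to the refinement of trained models. For general costs, the data-space problem is a semi-relaxed case of the entropy-transport problems of Liero, Mielke and Savaré (2018). We claim no novelty for duality in the data space.

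The closest work is Husain et al. (2019). Besides invertibility, they give two other sufficient conditions for equality. One asks that $f'$ of the latent density ratio be constant on the fibres of $G$. The other asks that $\lambda\ge\sup_{P'}W_c(P',P_G)/D_f(P',P_G)$. Our Theorem 6 rests on the observation that the ratio can always be chosen constant on fibres. Pulling a density ratio back through a generator is also the basis of latent sampling methods (Che et al., 2020; Arbel et al., 2021).

Several other ingredients have precedents. Markov kernels act on discriminator classes in Birrell et al. (2022) and Williamson and Cranko (2024). Formula (5) below is a duality of the type studied by Toland (1978). For KL and a decoder that ignores its input, it reduces to the duality of Bobkov and Götze (1999). Müller (1997) studied which function classes generate a given integral probability metric, and Theorem 11 uses standard arguments about law-invariant risk measures (Föllmer and Schied, 2016; Lacker, 2018). To our knowledge, the unconditional equality, the sharp Gaussian gaps and the two converses are new.

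## 4 Equivalence for Arbitrary Generators

The generator in this section need not be injective, surjective or continuous.

**Theorem 6 ($f$-GAN equals WAE).** *For every cost $c$, generator $G$ and $\lambda>0$,*

$$\operatorname{GAN}_{\lambda f}(P_X,G;\mathcal A_c)=\overline W_{c,\lambda f}(P_X,G)=\operatorname{WAE}_{c,\lambda D_f}(P_X,G).$$

*If $c$ is a quasi-metric, and in particular if it is a metric, then*

$$\operatorname{GAN}_{\lambda f}(P_X,G;\mathcal H_c)=\operatorname{WAE}_{c,\lambda D_f}(P_X,G).\tag{2}$$

*Both suprema are attained. If $P_X$ is atomless and $c$ is continuous, restricting the WAE to deterministic encoders does not change its value.*

**Proof (sketch; the full proof is in Section A.1).** Data-space duality writes the adversarial objective as

$$\inf_{P'\ll P_G}\{W_c(P_X,P')+\lambda D_f(P',P_G)\}.$$

Given $P'=rP_G$, define a latent distribution $Q=(r\circ G)P_Z$. Then

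$$G\#Q=P',\qquad D_f(Q,P_Z)=\mathbb E_{P_Z}[f(r\circ G)]=D_f(P',P_G).$$

So the data processing inequality is tight for this $Q$, whatever $G$ is. To encode $x$, transport it to a point $y\sim P'$ and then sample the prior conditioned on $G(z)=y$. The resulting code has law $Q$, and the reconstruction cost equals the transport cost. The full proof carries out the duality directly in the latent space, which also covers random decoders. ∎

The first identity answers the question of Husain et al. (2019) about general costs. It covers the squared Euclidean cost, which is the usual choice in WAE training.

The theorem also shows that the WAE objective depends on $G$ only through $P_G$. Two generators with the same output law have the same objective, however differently they arrange the latent space.

Some authors give the singular part of $Q$ the finite price $f'(\infty)=\lim_{t\to\infty}f(t)/t$ in $D_f$. This changes nothing if $f'(\infty)=\infty$. Identity (2) also survives when $c$ and $G$ are continuous and $P_Z$ has full support. Indeed, a discriminator with finite objective then satisfies $h\circ G\le\lambda f'(\infty)$ everywhere, so weak duality still holds. Without some such condition even the inequality fails under that convention. For example, take $G$ to be the identity on $\mathbb R$, $P_Z=\delta_0$, $P_X=\delta_x$ and $f(t)=|t-1|$. The $f$-GAN value is $|x|$, while the WAE value would be at most $2\lambda$.

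## 5 Random Decoders

With a random decoder the $f$-WAE still has an exact dual. In it, the discriminator is averaged over the decoder noise before $\varphi$ is applied.

**Theorem 7.** *For every cost $c$ and decoder $K$,*

$$\overline W_{c,\lambda f}(P_X,K)=\max_{(u,v)\in\mathcal A_c}\{\mathbb E_{P_X}[u]-\mathbb E_{P_Z}[\varphi(Kv)]\}.\tag{3}$$

*If $c$ is a quasi-metric, one may take $u=v\in\mathcal H_c$, and*

$$\operatorname{GAN}_{\lambda f}(P_X,K;\mathcal H_c)\le\overline W_{c,\lambda f}(P_X,K)\le\operatorname{WAE}_{c,\lambda D_f}(P_X,K),\tag{4}$$

$$\sup_{P_X\in\mathscr P_a}\big\{\overline W_{c,\lambda f}(P_X,K)-\operatorname{GAN}_{\lambda f}(P_X,K;\mathcal H_c)\big\}=\sup_{\substack{h\in\mathcal H_c\\ \Lambda_{P_Z}(Kh)<\infty}}\{\Lambda_{P_K}(h)-\Lambda_{P_Z}(Kh)\}.\tag{5}$$

*If moreover $f$ is regular and $c$ is a metric inducing the topology, then the $f$-GAN equals either autoencoder objective for all $P_X$ if and only if $K_z$ is a point mass for $P_Z$-almost every $z$.*

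(Proof in Appendix, Section A.2.) We next find the size of the gap under Gaussian noise. For an integrable real random variable $V$, define

$$\Gamma(V)=\inf_{b\in\mathbb R}\ \sup_{s:\,\varphi(s)<\infty}\big\{b+\mathbb E[\varphi(s+V-b)]-\varphi(s)\big\}.\tag{6}$$

This optimization involves only two scalars. Below, $\zeta\sim\mathcal N(0,1)$, and $\xi,\xi'\sim\mathcal N(0,I_d)$ are independent. We abbreviate the three objectives in (4) to $\operatorname{GAN}$, $\overline W$ and $\operatorname{WAE}$.

**Theorem 8 (Sharp gaps).** *Let $\sigma\ge0$.*

*(i) Let $c$ be a quasi-metric and let $K_z$ be the law of $T(z,\xi)$, where $c(T(z,e),T(z,e'))\le\sigma\|e-e'\|$ for all $z$ and all $e,e'\in\mathbb R^d$. Then*

$$0\le\overline W-\operatorname{GAN}\le\Gamma(\sigma\zeta).$$

*(ii) Let $\mathcal X=\mathbb R^d$ with the Euclidean metric, let $P_Z$ be atomless, and let $K_z=\mathcal N(G(z),\sigma^2I_d)$. Put $m(x)=\mathbb E\|x-\sigma\xi'\|$. Then*

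$$\sup_{G,P_X}\{\overline W-\operatorname{GAN}\}=\Gamma(\sigma\zeta),\qquad \sup_{G,P_X}\{\operatorname{WAE}-\operatorname{GAN}\}=\Gamma(m(\sigma\xi)).$$

*Moreover,*

$$\sqrt2\,\sigma\,\mathbb E\|\xi\|\ \le\ \Gamma(m(\sigma\xi))\ \le\ \sqrt2\,\sigma\,\mathbb E\|\xi\|+\Gamma(\sigma\zeta).$$

(Proof in Appendix, Section A.3.) Part (i) covers covariances that depend on the code, and noise injected into hidden layers. It assumes no regularity in $z$.

Part (ii) separates two objectives that coincide for deterministic generators. The worst-case gap of the $f$-WAE is the same in all dimensions, while that of the WAE is at least $\sqrt2\sigma\mathbb E\|\xi\|\sim\sigma\sqrt{2d}$. The next result describes how $\Gamma(\sigma\zeta)$ depends on $f$.

**Theorem 9.** *Let $\sigma>0$.*

*(i) If $f(t)=t\log t$, then $\Gamma(V)=\lambda\log\mathbb E[e^{V/\lambda}]$. In particular $\Gamma(\sigma\zeta)=\sigma^2/(2\lambda)$.*

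*(ii) If $f'(\infty)<\infty$, then $\Gamma(\sigma\zeta)=\infty$.*

*(iii) Let $f$ be $C^2$ on $(0,\infty)$ with $f''>0$. Let $\kappa_f\in(0,\infty]$ be the supremum of $\mathbb E[1/f''(R)]$ over positive, finitely valued random variables $R$ with mean one. Then*

$$\Gamma(\sigma\zeta)\le\frac{\kappa_f\,\sigma^2}{2\lambda},\qquad\lim_{\sigma\to0}\frac{\Gamma(\sigma\zeta)}{\sigma^2}=\frac{\kappa_f}{2\lambda}.$$

(Proof in Appendix, Section A.4.) The number $\kappa_f$ is the value at $1$ of the concave envelope of $1/f''$. For $f(t)=(t^\alpha-1)/(\alpha(\alpha-1))$ we have $1/f''(t)=t^{2-\alpha}$. Hence $\kappa_f=1$ for $1<\alpha\le2$, and $\kappa_f=\infty$ for $\alpha<1$ or $\alpha>2$. Within this family, the gap is of second order in the noise exactly in the range from KL to $\chi^2$. For the Jensen–Shannon divergence of the original GAN, any positive noise level makes the worst-case gap infinite.

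## 6 Converse Results

We return to deterministic generators and ask whether other discriminators or regularizers could give an identity like (2). In this section $\mathcal X$ is compact and connected with at least two points, and $P_Z$ is atomless.

Let $\mathcal D$ be an equicontinuous class of real functions that contains $0$ and is closed under adding constants. It need not be convex. It induces the continuous quasi-metric

$$c_{\mathcal D}(x,y)=\sup_{g\in\mathcal D}\{g(x)-g(y)\}.$$

**Theorem 10 (Which GANs are autoencoders).** *Suppose that for some cost $c$, some regularizer $\Omega$ and some $\varepsilon\ge0$,*

$$|\operatorname{GAN}_{\lambda f}(P_X,G;\mathcal D)-\operatorname{WAE}_{c,\Omega}(P_X,G)|\le\varepsilon\quad\text{for all }P_X,G.\tag{7}$$

*Then $|c-c_{\mathcal D}|\le\varepsilon$ and, for all $P_X$ and $G$,*

$$0\le\operatorname{WAE}_{c_{\mathcal D},\lambda D_f}(P_X,G)-\operatorname{GAN}_{\lambda f}(P_X,G;\mathcal D)\le4\varepsilon.\tag{8}$$

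*If $f$ is regular, then some pair $(c,\Omega)$ satisfies (7) with $\varepsilon=0$ if and only if $\mathcal D$ is uniformly dense in $\mathcal H_{c_{\mathcal D}}$.*

(Proof in Appendix, Section A.5.) Up to a factor of four, the autoencoder of Theorem 6 is therefore the best uniform approximation of an $f$-GAN by any WAE.

As an example, let $\mathcal X=[0,1]^d$ and suppose the functions in $\mathcal D$ have uniformly Lipschitz gradients. Their uniform limits are differentiable. If $g\in\mathcal D$ is not constant, then $\max\{g,t\}\in\mathcal H_{c_{\mathcal D}}$ fails to be differentiable for a suitable $t$. So for regular $f$, no cost and regularizer turn this $f$-GAN into a WAE.

In the other direction, every adversarial objective depends on $G$ only through $P_G$. This property alone constrains the regularizer.

**Theorem 11 (Which autoencoders are GANs).** *Let $c$ be a metric inducing the topology, and let $\Omega$ be a convex regularizer that is lsc in total variation. The following are equivalent.*

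*(i) For all $\lambda>0$ and all $P_X$, the value $\operatorname{WAE}_{c,\lambda\Omega}(P_X,G)$ depends on $G$ only through $P_G$.*

*(ii) $\Omega(Q)=\infty$ unless $Q\ll P_Z$, and for $Q\ll P_Z$ the value $\Omega(Q)$ depends only on the law of $dQ/dP_Z$ under $P_Z$.*

*When they hold, $\Omega^*(w):=\sup_Q\{\mathbb E_Q[w]-\Omega(Q)\}$ depends only on the law of the bounded function $w$ under $P_Z$, and*

$$\operatorname{WAE}_{c,\lambda\Omega}(P_X,G)=\max_{h\in\mathcal H_c}\{\mathbb E_{P_X}[h]-\lambda\,\Omega^*(h\circ G/\lambda)\}.\tag{9}$$

(Proof in Appendix, Section A.6.) A maximum mean discrepancy with a bounded kernel is finite on point masses, so it violates (ii). The WAE-MMD objective therefore cannot, for all $\lambda$, be written as a discrepancy between $P_X$ and $P_G$.

## 7 Discussion and Conclusion

The primal-dual relationship between $f$-GANs and WAEs is an identity for every deterministic generator, and it extends to general costs. Decoder noise breaks the identity, by an amount that we computed exactly in the worst case over Gaussian decoders. The converses show that Lipschitz discriminators and density-ratio regularizers are necessary for the relationship.

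Some questions remain. Our encoders range over all measurable maps or kernels, and we have not bounded the additional gap caused by a fixed architecture. We do not know whether the constant $4$ in (8) is optimal. It would also be useful to have analogues of Theorem 8 for the squared Euclidean cost.

## A Appendix

### A.1 Proof of Theorem 6

We use two classical results.

*Sion (1958).* Let $A$ and $B$ be convex subsets of topological vector spaces, with $A$ compact. If $L:A\times B\to\mathbb R$ is convex and lsc in its first argument, and concave and upper semicontinuous in its second, then $\min_A\sup_BL=\sup_B\min_AL$.

*Komlós (1967).* A sequence bounded in $L^1$ of a probability space has a subsequence such that the Cesàro means of every further subsequence converge almost everywhere to one integrable function.

The first lemma is the variational formula of Ben-Tal and Teboulle (2007). We prove it in the form that we need.

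**Lemma 12.** *For $w\in L^1(\mu)$, the function $b\mapsto b+\mathbb E_\mu[\varphi(w-b)]$ is convex, lsc and bounded below, and it tends to $\infty$ as $|b|\to\infty$. Hence the infimum in (1) is attained. Moreover,*

$$\Lambda_\mu(w)=\sup_{r\in\mathcal R(\mu)}\mathbb E_\mu[rw-\lambda f(r)].\tag{10}$$

*In particular, $\Lambda_\mu$ is monotone and lsc on $L^1(\mu)$, with $\Lambda_\mu(0)=0$ and $\Lambda_\mu(w+t)=\Lambda_\mu(w)+t$.*

**Proof.** Convexity is clear. Lower semicontinuity follows from Fatou's lemma and $\varphi(s)\ge s$. For each $t$ with $f(t)<\infty$, the function is at least $(1-t)b+t\,\mathbb E[w]-\lambda f(t)$. Taking $t=1$, and then $t$ on either side of $1$, gives the lower bound and the growth.

Young's inequality $r(w-b)\le\lambda f(r)+\varphi(w-b)$ gives "$\ge$" in (10). For the reverse, let $M(t)$ be the supremum of $\mathbb E[rw-\lambda f(r)]$ over bounded $r$ with mean $t$. The function $M$ is concave and exceeds $-\infty$ near $1$. We may assume $M(1)<\infty$, so $M$ has a supergradient $b$ at $1$. Then

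$$b+\mathbb E[r(w-b)-\lambda f(r)]\le M(1)\quad\text{for every bounded }r.$$

Let $t_1=1,t_2,\dots$ be dense in the domain of $f$. Choose $r$ pointwise as the best of $t_1,\dots,t_n$ and let $n\to\infty$. Monotone convergence gives $b+\mathbb E[\varphi(w-b)]\le M(1)$. ∎

Every $Q\in\mathscr P(\mathcal Z)$ equals $E\#P_X$ for the constant encoder $E\equiv Q$. Therefore

$$\overline W_{c,\lambda f}(P_X,K)=\inf_Q\{W_c(P_X,K\#Q)+\lambda D_f(Q,P_Z)\}.\tag{11}$$

**Lemma 13.** *Formula (3) holds for every cost and decoder. If $c$ is a quasi-metric, the maximum is attained at some $u=v\in\mathcal H_c$. The infimum in (11) may be restricted to $Q=rP_Z$ with $r\in\mathcal R(P_Z)$.*

**Proof.** Write $I(r)=\lambda\mathbb E_{P_Z}[f(r)]$.

*Step 1: weak duality.* Let $(u,v)\in\mathcal A_c$, let $Q=rP_Z$ with $I(r)<\infty$, and let $\pi$ be a coupling of $P_X$ and $K\#Q$ of finite cost. Here $r$ may be unbounded. Since $v(y)\ge u(x)-c(x,y)$, the negative part of $v$ is integrable under $K\#Q$. Tonelli's theorem and Young's inequality give

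$$\mathbb E_{P_X}[u]-\int c\,d\pi\le\mathbb E_{P_Z}[r\,Kv]\le I(r)+\mathbb E_{P_Z}[\varphi(Kv)].$$

So the right side of (3) is at most $\overline W$.

*Step 2: approximate maximizers.* Let $\omega$ be the infimum in (11) over bounded densities. Then $0\le\overline W\le\omega<\infty$. Put

$$\mathcal R_n=\{r\in\mathcal R(P_Z):r\le n,\ I(r)\le n\}.$$

By Fatou's lemma and convexity, $\mathcal R_n$ is a weakly compact convex subset of $L^2(P_Z)$ on which $I$ is weakly lsc. Apply Sion's theorem to $\mathbb E_{P_X}[u]-\mathbb E_{P_Z}[rKv]+I(r)$, with $r\in\mathcal R_n$ and $(u,v)$ ranging over the pairs in Lemma 3. This gives bounded continuous $(u_n,v_n)\in\mathcal A_c$ with

$$\mathbb E_{P_X}[u_n]-\mathbb E_{P_Z}[r\,Kv_n]+I(r)\ge\omega-1/n\quad\text{for all }r\in\mathcal R_n.\tag{12}$$

If $c$ is a quasi-metric, take a countable union $S$ of compact sets with $P_K(S)=1$, and put

$$h_n(x)=\min\Big\{\sup u_n,\ \inf_{y\in S}\,[v_n(y)+c(x,y)]\Big\}.$$

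The infimum over each compact set is lsc in $x$, so $h_n$ is Borel. It is bounded and lies in $\mathcal H_c$. Also $h_n\ge u_n$ everywhere and $h_n\le v_n$ on $S$. In this case we replace $(u_n,v_n)$ by $(h_n,h_n)$, which preserves (12).

*Step 3: passage to the limit.* Add a common constant to $u_n$ and $v_n$ so that $\sup(u_n-a)=0$. This does not affect (12). Now $u_n\le a$, and $v_n(y)\ge u_n(x)-a(x)-a(y)$ for all $x$ gives $v_n\ge-a$. Taking $r=1$ in (12),

$$\mathbb E_{P_X}[a-u_n]+\mathbb E_{P_K}[a+v_n]\le1+\mathbb E_{P_X}[a]+\mathbb E_{P_K}[a].$$

So $(u_n)$ is bounded in $L^1(P_X)$ and $(v_n)$ is bounded in $L^1(P_K)$. Apply Komlós's theorem twice. Along a subsequence, the Cesàro means $\bar u_n$ and $\bar v_n$ converge to integrable limits, almost everywhere for $P_X$ and $P_K$ respectively.

Define $u=\limsup\bar u_n$ and $v=\limsup\bar v_n$ at every point. The constraint passes to upper limits, so $(u,v)\in\mathcal A_c$. In the quasi-metric case $u=v$ and $|u|\le a$, so $u\in\mathcal H_c$.

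Fix $r\in\mathcal R(P_Z)$ with $I(r)<\infty$. It lies in $\mathcal R_n$ for all large $n$, and $K\#(rP_Z)\le\|r\|_\infty P_K$. Average (12) along the subsequence and apply Fatou's lemma to $a-\bar u_n$ and $a+\bar v_n$. This gives

$$\mathbb E_{P_X}[u]-\mathbb E_{P_Z}[r\,Kv]+I(r)\ge\omega.$$

By (10), $\mathbb E_{P_X}[u]-\Lambda_{P_Z}(Kv)\ge\omega$. Subtract from $u$ and $v$ a constant $b$ attaining $\Lambda_{P_Z}(Kv)$. The new pair has value at least $\omega\ge\overline W$ in (3). Together with Step 1, this proves all the claims. ∎

The next lemma is the reparametrization of Bousquet et al. (2017).

**Lemma 14.** *For every $Q$, the infimum of the reconstruction cost over encoders with $E\#P_X=Q$ is at least $W_c(P_X,K\#Q)$. Equality holds if $K$ is a generator $G$.*

**Proof.** A data point and its reconstruction form a coupling of $P_X$ and $K\#Q$, which gives the inequality. Conversely, let $(X,Y)$ be a coupling of $P_X$ and $G\#Q$. Given $(X,Y)$, draw $Z$ from the conditional law of $Q$ given $G=Y$. Then $Z\sim Q$ and $G(Z)=Y$ almost surely. The conditional law of $Z$ given $X$ is an encoder with reconstruction cost $\mathbb E[c(X,Y)]$. ∎

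**Proof of the theorem.** For a generator, $Kv=v\circ G$, so $\mathbb E_{P_Z}[\varphi(Kv)]=\mathbb E_{P_G}[\varphi(v)]$. Lemma 13 therefore identifies $\overline W$ with the adversarial objectives and gives attainment. Lemma 14 and (11) give $\overline W=\operatorname{WAE}$.

Now let $P_X$ be atomless and $c$ continuous. By Lemmas 13 and 14, it suffices to treat a coupling $(X,Z)$ of $P_X$ and $Q=rP_Z$ with $r$ bounded. We approximate its cost by deterministic encoders with the same $Q$.

Partition $\mathcal X$ into countably many Borel cells of diameter at most $1/n$ in a compatible metric. An atomless measure on a Polish space can be pushed onto any Borel measure of the same mass on another Polish space. So there is a map $E_n:\mathcal X\to\mathcal Z$ such that $E_n(X)$ and $Z$ have the same conditional law given the cell of $X$. In particular $E_n\#P_X=Q$.

On an extended probability space, choose $X_n$ in the same cell as $X$ such that $(X_n,Z)$ has the law of $(X,E_n(X))$. Then $c(X_n,G(Z))\to c(X,G(Z))$ almost surely. These variables are bounded by $a(X_n)+a(G(Z))$, which is uniformly integrable because $X_n\sim P_X$ and $r$ is bounded. Hence the reconstruction costs converge. ∎

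**The conventions on $f$.** Suppose $f$ is finite at some negative number. Setting it to $\infty$ on $(-\infty,0)$ leaves $D_f$ unchanged and replaces $\varphi(s)$ by $\varphi(\max\{s,s_0\})\le\varphi(s)$, where $s_0=\lambda f'(0+)$. Since $\max\{h,s_0\}\in\mathcal H_c$ dominates $h$, the $f$-GAN value in (2) is also unchanged.

Suppose instead that $f$ is not finite near $1$. Then $D_f(Q,P_Z)=\infty$ for $Q\ne P_Z$, so the WAE equals $W_c(P_X,P_G)$. Also $\varphi(s)-s$ is monotone with infimum $0$. Shifting the bounded pairs of Lemma 3 by large constants, after the replacement in Step 2, shows that the $f$-GAN value is at least $W_c(P_X,P_G)$. With Step 1 this gives (2), though the supremum need not be attained. The argument for deterministic encoders applies with $r=1$.

### A.2 Proof of Theorem 7

Formula (3) is Lemma 13. Jensen's inequality $\varphi(Kh)\le K(\varphi\circ h)$ gives the first inequality in (4), and Lemma 14 gives the second.

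Since $\mathcal H_c$ is closed under adding constants,

$$\operatorname{GAN}=\sup_{h\in\mathcal H_c}\{\mathbb E_{P_X}[h]-\Lambda_{P_K}(h)\},\qquad\overline W=\max_{h\in\mathcal H_c}\{\mathbb E_{P_X}[h]-\Lambda_{P_Z}(Kh)\}.\tag{13}$$

Inserting a maximizer of the second problem into the first proves "$\le$" in (5).

For the reverse, take $P_X=rP_K$ with $r\in\mathcal R(P_K)$. This distribution lies in $\mathscr P_a$, and Young's inequality gives $\operatorname{GAN}\le\lambda\mathbb E_{P_K}[f(r)]$. By (10), every $h\in\mathcal H_c$ therefore satisfies

$$\sup_{P_X\in\mathscr P_a}\{\mathbb E_{P_X}[h]-\operatorname{GAN}\}\ge\Lambda_{P_K}(h).\tag{14}$$

Combining this with $\overline W\ge\mathbb E_{P_X}[h]-\Lambda_{P_Z}(Kh)$ proves (5).

We turn to the last claim. If $K_z$ is almost surely a point mass, Theorem 6 applies, because only distributions $Q\ll P_Z$ contribute to the objectives.

Otherwise, let $(x_j)$ be dense in $\mathcal X$. The countably many functions $\min\{c(\cdot,x_j),1\}$ lie in $\mathcal H_c$ and separate points. So one of them, say $h$, has positive variance under $K_z$ for a set of $z$ of positive measure. For regular $f$, the function $\varphi$ is strictly convex on its domain, since $\varphi'=(\lambda f')^{-1}$ in the interior. Let $b$ attain the finite value $\Lambda_{P_K}(h)$. Strict convexity gives

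$$\Lambda_{P_K}(h)=b+\mathbb E_{P_K}[\varphi(h-b)]>b+\mathbb E_{P_Z}[\varphi(Kh-b)]\ge\Lambda_{P_Z}(Kh).$$

By (4) and (5), $\operatorname{GAN}<\overline W\le\operatorname{WAE}$ for some $P_X$. ∎

### A.3 Proof of Theorem 8

The following comparison is known. Its proof is the stochastic calculus approach to Gaussian concentration (Tsirelson, Ibragimov and Sudakov, 1976).

**Lemma 15.** *If $F:\mathbb R^d\to\mathbb R$ is $\sigma$-Lipschitz and $\psi:\mathbb R\to(-\infty,\infty]$ is convex and lsc, then $\mathbb E[\psi(F(\xi)-\mathbb EF(\xi))]\le\mathbb E[\psi(\sigma\zeta)]$.*

**Proof.** Let $B$ be a Brownian motion in $\mathbb R^d$ and put $F_t(x)=\mathbb E[F(x+\sqrt{1-t}\,\xi)]$. By Itô's formula,

$$M:=F(B_1)-\mathbb E[F(B_1)]=\int_0^1\alpha_t\cdot dB_t,\qquad\alpha_t=\nabla F_t(B_t),\quad\|\alpha_t\|\le\sigma.$$

Let $N=\int_0^1(\sigma^2-\|\alpha_t\|^2)^{1/2}\,dB'_t$, where $B'$ is an independent real Brownian motion. Lévy's characterization gives $M+N\sim\mathcal N(0,\sigma^2)$. Since $\mathbb E[N\mid B]=0$, the conditional Jensen inequality finishes the proof. ∎

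**Lemma 16.** *Let $V$ be an integrable real random variable.*

*(a) Let $h\in L^1(P_K)$ and $w\in L^1(P_Z)$. If $\int\varphi(h-b)\,dK_z\le\mathbb E[\varphi(w(z)+V-b)]$ for all $b$ and almost all $z$, then $\Lambda_{P_K}(h)\le\mathbb E_{P_Z}[\varphi(w)]+\Gamma(V)$.*

*(b) For each $\gamma<\Gamma(V)$ there is a random variable $U$, independent of $V$ and taking finitely many values in the domain of $\varphi$, with $\Lambda(U+V)-\mathbb E[\varphi(U)]\ge\gamma$.*

**Proof.** For $s$ in the domain of $\varphi$, write $g_s(b)=b+\mathbb E[\varphi(s+V-b)]-\varphi(s)$.

(a) We may assume $\mathbb E_{P_Z}[\varphi(w)]<\infty$. For each $b$ and almost every $z$,

$$b+\int\varphi(h-b)\,dK_z\le\varphi(w(z))+\sup_sg_s(b).$$

Integrate over $z$ and take the infimum over $b$.

(b) Choose $\gamma'$ with $\gamma<\gamma'<\Gamma(V)$. By Lemma 12, the sets $\{b:g_s(b)\le\gamma'\}$ are compact. Their intersection is empty, so there are $s_1,\dots,s_k$ with $\max_ig_{s_i}>\gamma'$ on $\mathbb R$. The convex set

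$$\{y\in\mathbb R^k:\text{ there is }b\text{ with }y_i\ge g_{s_i}(b)\text{ for all }i\}$$

is thus disjoint from $(-\infty,\gamma')^k$. Separation gives probability weights $p_i$ with $\sum_ip_ig_{s_i}(b)\ge\gamma'$ whenever all the $g_{s_i}(b)$ are finite. If there is no such $b$, any weights will do.

Each $g_{s_i}$ is bounded below. After mixing in a small multiple of the uniform weights, all $p_i$ are positive and $\sum_ip_ig_{s_i}\ge\gamma$ on all of $\mathbb R$. Let $U=s_i$ with probability $p_i$. Then $\Lambda(U+V)-\mathbb E[\varphi(U)]=\inf_b\sum_ip_ig_{s_i}(b)\ge\gamma$. ∎

**Upper bound for $\overline W$.** Let $h\in\mathcal H_c$ attain (3). The function $h(T(z,\cdot))$ is $\sigma$-Lipschitz with Gaussian mean $Kh(z)$. By Lemma 15, the hypothesis of Lemma 16(a) holds with $w=Kh$ and $V=\sigma\zeta$. So (13) gives

$$\operatorname{GAN}\ge\mathbb E_{P_X}[h]-\mathbb E_{P_Z}[\varphi(Kh)]-\Gamma(\sigma\zeta)=\overline W-\Gamma(\sigma\zeta).$$

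With (4), this proves (i).

**Lower bound for $\overline W$.** Let $\gamma<\Gamma(\sigma\zeta)$ and take $U$ from Lemma 16(b). Since $P_Z$ is atomless, we may realize $U$ as a function on $\mathcal Z$. Put $G(z)=U(z)e_1$ and $h(x)=x_1$, where $e_1$ is the first basis vector. Then $Kh=U$, and under $P_K$ the function $h$ has the law of $U+\sigma\zeta$. By (5),

$$\sup_{P_X}\{\overline W-\operatorname{GAN}\}\ge\Lambda(U+\sigma\zeta)-\Lambda(U)\ge\Lambda(U+\sigma\zeta)-\mathbb E[\varphi(U)]\ge\gamma.$$

**Upper bound for the WAE.** Put $V=m(\sigma\xi)$ and $c'(x,y)=m(x-y)$. The function $m$ is 1-Lipschitz, and $\|x\|\le m(x)\le\|x\|+\sigma\sqrt d$. Integrating out the decoder noise gives

$$\operatorname{WAE}_{c,\lambda D_f}(P_X,K)=\operatorname{WAE}_{c',\lambda D_f}(P_X,G).$$

Apply Theorem 6 to the generator $G$ and the cost $c'$:

$$\operatorname{WAE}=\max_{(u,v)\in\mathcal A_{c'}}\{\mathbb E_{P_X}[u]-\mathbb E_{P_Z}[\varphi(v\circ G)]\}.\tag{15}$$

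For a maximizing pair, let $h(x)=\inf_y\{v(y)+m(x-y)\}$. Then $h\ge u$. Since $u$ and $v$ are each finite somewhere, $h$ is finite and 1-Lipschitz. Also

$$h(G(z)+\sigma\xi)\le v(G(z))+V.$$

As $\varphi$ is nondecreasing, Lemma 16(a) applies with $w=v\circ G$. By (13), $\operatorname{GAN}\ge\operatorname{WAE}-\Gamma(V)$.

**Lower bound for the WAE.** Let $\gamma<\Gamma(V)$. Take $U$ from Lemma 16(b), realized on $\mathcal Z$, with distinct values $s_1,\dots,s_k$. For $L>0$, put $G_L=iLe_1$ on $\{U=s_i\}$ and

$$h_L(x)=\min_i\{s_i+m(x-iLe_1)\}.$$

Let $v$ equal $s_i$ at $iLe_1$ and $\infty$ elsewhere. Then $(h_L,v)\in\mathcal A_{c'}$ for the generator $G_L$. So (15) gives $\operatorname{WAE}\ge\mathbb E_{P_X}[h_L]-\mathbb E[\varphi(U)]$ for every $P_X$. Since $h_L\in\mathcal H_c$, (14) yields

$$\sup_{P_X}\{\operatorname{WAE}-\operatorname{GAN}\}\ge\Lambda\big(h_L(G_L(Z)+\sigma\xi)\big)-\mathbb E[\varphi(U)],$$

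where $Z\sim P_Z$ is independent of $\xi$.

As $L\to\infty$, the argument of $\Lambda$ converges pointwise to $U+V$, because $m(x)\ge\|x\|$. It lies between $\min_is_i$ and $U+V$, so it also converges in $L^1$. By lower semicontinuity of $\Lambda$, the lower limit of the right side is at least $\Lambda(U+V)-\mathbb E[\varphi(U)]\ge\gamma$.

**Bounds on $\Gamma(V)$.** We have $\mathbb E[V]=\sigma\mathbb E\|\xi-\xi'\|=\sqrt2\,\sigma\mathbb E\|\xi\|$. A subgradient $s$ of $\lambda f$ at $1$ satisfies $\varphi(s)=s$. Using this $s$ in (6), together with $\varphi(t)\ge t$, gives $\Gamma(V)\ge\mathbb E[V]$. Finally, $V$ is a $\sigma$-Lipschitz function of $\xi$, so Lemma 15 gives

$$\Gamma(V)\le\Gamma(\mathbb E[V]+\sigma\zeta)=\mathbb E[V]+\Gamma(\sigma\zeta).\qquad∎$$

### A.4 Proof of Theorem 9

(i) Here $\varphi(s)=\lambda e^{s/\lambda-1}$, and the expression in (6) equals

$$b+\varphi(s)\big(e^{-b/\lambda}\mathbb E[e^{V/\lambda}]-1\big).$$

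Its supremum over $s$ is $b$ if $b\ge\lambda\log\mathbb E[e^{V/\lambda}]$, and $\infty$ otherwise.

(ii) We have $\varphi=\infty$ on $(\lambda f'(\infty),\infty)$. The variable $s+\sigma\zeta-b$ falls in this interval with positive probability for all $s$ and $b$.

(iii) *Upper bound.* Assume $\kappa_f<\infty$. The concave envelope of $1/f''$ has a supporting line at $1$. So there are $A,B\ge0$ with $A+B=\kappa_f$ and

$$1/f''(t)\le A+Bt\quad\text{for all }t>0.$$

It follows that $f'(\infty)=\infty$, so $\varphi$ is finite and $C^1$. Its derivative is $(\lambda f')^{-1}$ on $(\lambda f'(0+),\infty)$ and $0$ elsewhere. Except at one point at most,

$$0\le\varphi''\le(A+B\varphi')/\lambda.$$

Thus $\varphi'$ is locally Lipschitz, and by Grönwall's inequality $\varphi$, $\varphi'$ and $\varphi''$ grow at most exponentially. Put $Y_\tau=s+\sqrt\tau\,\zeta-B\tau/(2\lambda)$. Gaussian integration by parts gives

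$$\frac d{d\tau}\mathbb E[\varphi(Y_\tau)]=\mathbb E\Big[\tfrac12\varphi''(Y_\tau)-\tfrac B{2\lambda}\varphi'(Y_\tau)\Big]\le\frac A{2\lambda}.$$

Integrate over $\tau\in[0,\sigma^2]$ and take $b=B\sigma^2/(2\lambda)$ in (6). This gives $\Gamma(\sigma\zeta)\le(A+B)\sigma^2/(2\lambda)$.

*Lower bound.* Fix a positive, finitely valued $R$ with mean one, independent of $\zeta$. Put $U=\lambda f'(R)$, so that $\varphi(U)=RU-\lambda f(R)$. For $M>0$, let $\zeta_M$ equal $\zeta$ if $|\zeta|\le M$ and $0$ otherwise. For small $\sigma$,

$$r=R+\frac{\sigma\zeta_M}{\lambda f''(R)}$$

is positive and bounded with mean one. For every $b$, the supremum in (6) is at least its average over $s=U$. By Young's inequality, that average is at least

$$\mathbb E[r(U+\sigma\zeta)-\lambda f(r)]-\mathbb E[RU-\lambda f(R)].$$

This quantity does not depend on $b$. We have $\mathbb E[\zeta_M]=0$ and $\mathbb E[\zeta\zeta_M]=\mathbb E[\zeta_M^2]$, so a second-order Taylor expansion of $f$ gives

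$$\Gamma(\sigma\zeta)\ge\frac{\sigma^2}{2\lambda}\,\mathbb E[\zeta_M^2]\;\mathbb E[1/f''(R)]+o(\sigma^2).$$

Divide by $\sigma^2$, let $\sigma\to0$ and then $M\to\infty$, and take the supremum over $R$. ∎

### A.5 Proof of Theorem 10

For any regularizer and any bounded $w$, put $\Omega^*(w)=\sup_Q\{\mathbb E_Q[w]-\Omega(Q)\}$. Both $\Omega^*$ and $\Lambda_{P_Z}$ are monotone and commute with the addition of constants. They are therefore 1-Lipschitz in the uniform norm.

**Lemma 17.** *Let $c$ be a continuous quasi-metric on the compact space $\mathcal X$, and let $h\in\mathcal H_c$. For every regularizer $\Omega$ and generator $G$,*

$$\sup_{P_X}\{\mathbb E_{P_X}[h]-\operatorname{WAE}_{c,\Omega}(P_X,G)\}=\Omega^*(h\circ G).$$

**Proof.** An encoder with $E\#P_X=Q$ has reconstruction cost at least $\mathbb E_{P_X}[h]-\mathbb E_Q[h\circ G]$. This proves "$\le$". Conversely, given $Q$, take $P_X=G\#Q$. By Lemma 14, $\operatorname{WAE}_{c,\Omega}(P_X,G)\le\Omega(Q)$, which proves "$\ge$". ∎

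By equicontinuity, $c_{\mathcal D}(x,y)+c_{\mathcal D}(y,x)\to0$ as $x\to y$. The triangle inequality and connectedness then show that $c_{\mathcal D}$ is finite and continuous. Write $\mathcal H=\mathcal H_{c_{\mathcal D}}$, which contains $\mathcal D$, and

$$F(P_X,G)=\operatorname{GAN}_{\lambda f}(P_X,G;\mathcal D)=\sup_{g\in\mathcal D}\{\mathbb E_{P_X}[g]-\Lambda_{P_Z}(g\circ G)\}.$$

*Step 1: the cost.* For $P_X=\delta_x$ and $G\equiv y$, the two objectives in (7) equal $c_{\mathcal D}(x,y)$ and $c(x,y)$. Hence $|c-c_{\mathcal D}|\le\varepsilon$, and so

$$|F-\operatorname{WAE}_{c_{\mathcal D},\Omega}|\le2\varepsilon.\tag{16}$$

*Step 2: the regularizer.* For $g\in\mathcal D$ and any $G$, Lemma 17 and (16) give

$$\Omega^*(g\circ G)\le\sup_{P_X}\{\mathbb E_{P_X}[g]-F(P_X,G)\}+2\varepsilon\le\Lambda_{P_Z}(g\circ G)+2\varepsilon.$$

Let $\Delta=\max c_{\mathcal D}$, and let $w:\mathcal Z\to\mathbb R$ satisfy $\sup w-\inf w\le\Delta$. Given $\eta>0$, choose $g\in\mathcal D$ with $\max g-\min g\ge\Delta-\eta$, shifted so that $\min g=\inf w$. The range of $g$ is an interval because $\mathcal X$ is connected. So some finitely valued generator $G$ satisfies $|g\circ G-w|\le2\eta$. Letting $\eta\to0$,

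$$\Omega^*(w)\le\Lambda_{P_Z}(w)+2\varepsilon.\tag{17}$$

*Step 3: proof of (8).* For $h\in\mathcal H$ and any $G$, inequality (17) applies to $w=h\circ G$. With (16) and Lemma 17,

$$F(P_X,G)\ge\mathbb E_{P_X}[h]-\Omega^*(h\circ G)-2\varepsilon\ge\mathbb E_{P_X}[h]-\Lambda_{P_Z}(h\circ G)-4\varepsilon.$$

Taking the supremum over $h$ and using $\mathcal D\subseteq\mathcal H$ gives $0\le\operatorname{GAN}_{\lambda f}(P_X,G;\mathcal H)-F(P_X,G)\le4\varepsilon$. By Theorem 6, this is (8).

*Step 4: density.* If $\mathcal D$ is dense in $\mathcal H$, the two classes give the same $f$-GAN, by continuity of $\Lambda_{P_Z}$. Theorem 6 then gives (7) with $\varepsilon=0$.

Conversely, let $f$ be regular and $\varepsilon=0$. By Step 3, the two classes give the same $f$-GAN. Fix $h\in\mathcal H$ and $\eta>0$. Let $S$ be a finite $\eta$-net of $\mathcal X$ for the pseudometric $c_{\mathcal D}(x,y)+c_{\mathcal D}(y,x)$, and choose $G$ with $P_G$ uniform on $S$.

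The map $(\lambda f')^{-1}$ is a continuous increasing bijection from $(-\infty,\lambda f'(\infty))$ onto $(0,\infty)$. By the intermediate value theorem, there is $b$ such that $r=(\lambda f')^{-1}(h-b)$ is defined on $S$ and has mean one under $P_G$. For $P_X=rP_G$, the objective of a discriminator $g$ is

$$\frac1{|S|}\sum_{y\in S}\big[r(y)g(y)-\varphi(g(y))\big].$$

Each summand is a concave, upper semicontinuous function of $g(y)$ whose unique maximizer is $h(y)-b$. So $h-b\in\mathcal H$ is optimal, and any maximizing sequence $g_n\in\mathcal D$ converges to $h-b$ on $S$. Since $g_n$ and $h$ both lie in $\mathcal H$,

$$\limsup_n\|g_n+b-h\|_\infty\le\eta.$$

As $g_n+b\in\mathcal D$ and $\eta$ is arbitrary, $\mathcal D$ is dense in $\mathcal H$. ∎

### A.6 Proof of Theorem 11

Write $w\sim w'$ for equality in law under $P_Z$, and $q_w$ for the quantile function of $w$. We use the Hardy–Littlewood identity on an atomless probability space (Föllmer and Schied, 2016, Section 4.5): for $r\in L^1$ and $w\in L^\infty$,

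$$\sup_{w'\sim w}\mathbb E[rw']=\int_0^1q_r(t)\,q_w(t)\,dt=\sup_{r'\sim r}\mathbb E[r'w].\tag{18}$$

*(i) implies (ii).* Fix $x_0$ and let $h=c(\cdot,x_0)$. This is a continuous map of the compact connected space $\mathcal X$ onto an interval $[0,\ell]$ with $\ell>0$. It therefore has a Borel right inverse $\tau$.

Let $w\sim w'$ be bounded. After adding a common constant, we can choose $\lambda>0$ so that $\lambda w$ and $\lambda w'$ take values in $[0,\ell]$. The generators $\tau(\lambda w)$ and $\tau(\lambda w')$ have the same output law. By (i) and Lemma 17 for the regularizer $\lambda\Omega$,

$$\lambda\Omega^*(w)=(\lambda\Omega)^*(\lambda w)=(\lambda\Omega)^*(\lambda w')=\lambda\Omega^*(w').$$

So $\Omega^*$ depends only on the law of its argument.

Let $N$ be a $P_Z$-null set, and let $w$ equal $M$ on $N$ and $0$ elsewhere. Then $MQ(N)-\Omega(Q)\le\Omega^*(w)=\Omega^*(0)=0$ for all $M>0$. Hence $\Omega(Q)<\infty$ forces $Q\ll P_Z$.

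The function $r\mapsto\Omega(rP_Z)$, extended by $\infty$ outside the probability densities, is proper, convex and lsc on $L^1(P_Z)$. The Fenchel–Moreau theorem and (18) give

$$\Omega(rP_Z)=\sup_{w\in L^\infty}\{\mathbb E[rw]-\Omega^*(w)\}=\sup_{w\in L^\infty}\Big\{\int_0^1q_rq_w-\Omega^*(w)\Big\}.$$

The last expression depends only on the law of $r$.

*(ii) implies (9) and (i).* By (ii) and (18),

$$\Omega^*(w)=\sup_r\Big\{\int_0^1q_rq_w-\Omega(rP_Z)\Big\},$$

where $r$ ranges over probability densities. So $\Omega^*(w)$ depends only on the law of $w$.

Let $\mathcal H_0=\{h\in\mathcal H_c:h(x_0)=0\}$, which is convex and compact by the Arzelà–Ascoli theorem. Lemma 14 and Kantorovich–Rubinstein duality give

$$\operatorname{WAE}_{c,\lambda\Omega}(P_X,G)=\inf_{Q:\,\Omega(Q)<\infty}\ \max_{h\in\mathcal H_0}\{\mathbb E_{P_X}[h]-\mathbb E_Q[h\circ G]+\lambda\Omega(Q)\}.$$

The expression in braces is affine and continuous in $h$, and convex and lsc in $Q$ for total variation. Sion's theorem exchanges the two optimizations and yields (9). The law of $h\circ G$ under $P_Z$ is the law of $h$ under $P_G$, so (i) follows. ∎
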